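# A Short Proof of the Convergence Theorem for Wasserstein Barycenter Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein barycenter matching (WBM) layer describes a graph by the distances from its node embeddings to class-wise barycenters. The main theorem of Chu et al. (2023) bounds the gap between this description and its graphon limit. Its proof relies on the concentration theory of empirical measures and of barycenters in curved spaces. We give a short proof in which Hoeffding's inequality is the only concentration result. The triangle inequality eliminates the barycenters, and what remains is one moment estimate for one random graph. We recover the theorem in full, under fewer assumptions and with a smaller failure probability. Moreover, our bound tends to zero as the graphs grow, which the original bound does not, and its exponent is optimal.

## 1. Introduction

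Message passing neural networks (MPNNs) are often trained on graphs of one size and applied to graphs of another. A standard way to study this is to sample all graphs from graphons and compare the network with its continuous limit. For average pooling, Maskey et al. (2022) obtain a rate that deteriorates with the dimension $D_\chi$ of the latent space. Chu et al. (2023) replace pooling by the WBM layer. Their main result, Theorem 4.9, is a convergence bound whose exponents involve only the output width $F_L$.

The original proof starts from a Lipschitz estimate of Maskey et al. (2022) and a lemma on sub-Gaussian push-forwards. It then applies the moment bound of Fournier & Guillin (2015), a concentration inequality of Lei (2020), and, twice, the barycenter theorem of Le Gouic et al. (2022).

None of these results is needed. All graphs of a class approximate the *same* measure, and a barycenter of points close to a given point is itself close to that point. It therefore suffices to treat a single graph. If we do so in $L^p$, Minkowski's inequality handles the averages over nodes, graphs and classes, however they depend on one another.

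Our contributions are as follows. We give a self-contained proof of the convergence theorem, consisting of Lemmas 4.3 and 4.4 and two short deductions. The same argument yields a bound that vanishes with the graph size (Thm. 4.5) and a generalization bound (Prop. 4.6). Two examples show that our exponent is optimal (Prop. 5.1).

## 2. Related Work

**Convergence of MPNNs.** Keriven et al. (2020) and Maskey et al. (2022) compare graph networks with their continuous counterparts. The bound of Maskey et al. is uniform over a class of networks, whereas the theorem considered here concerns a given network. For a given network, rates with exponents independent of $D_\chi$ are known: see Cordonnier et al. (2024), who apply McDiarmid's inequality at the sampled nodes, and Keriven & Viegas (2026). Our node-wise comparison is a discrete-time form of the synchronous coupling used for propagation of chaos (Sznitman, 1991).

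**Empirical measures.** Matching mass through nested cubes is a standard technique (Ajtai et al., 1984; Dereich et al., 2013; Fournier & Guillin, 2015). Our Eq. (B.2) is essentially Proposition 1 of Weed & Bach (2019), and we include its proof. The union bound that follows it is the idea behind the Bretagnolle–Huber–Carol inequality (van der Vaart & Wellner, 1996). Combining a coupling with an empirical-measure estimate is also standard for particle systems (Fournier & Guillin, 2015, Sect. 7). Herty & Liu (2026) do this for transformers and obtain the same three regimes as our Eq. (7).

**Barycenters and the original proof.** The only earlier proof of the WBM theorem that we know is that of Chu et al. (2023). We keep its opening triangle inequality and replace its barycenter theory by a folklore inequality valid in every metric space. This route also avoids three difficulties in that proof:

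1. It applies results on i.i.d. samples to node embeddings, which are dependent after message passing.
2. It uses the Fournier–Guillin bound for $\mathbb E\mathcal W_2$, although that bound concerns $\mathbb E\mathcal W_2^2$.
3. It does not check the positivity hypothesis on the "hugging function" in Theorem 12 of Le Gouic et al. (2022).

## 3. Preliminaries

We use the setting of Chu et al. (2023). We write $\|\cdot\|$ for the Euclidean norm, $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$ for random $Y$, and $\mathcal W_2$ for the 2-Wasserstein distance.

**Definition 3.1** (random graph model). Let $(\chi,\mu)$ be a probability space, $\mathcal A:\chi^2\to[0,\infty)$ a graphon and $f:\chi\to\mathbb R^{F_0}$ a signal. An $N$-node random graph has i.i.d. nodes $X_1,\dots,X_N\sim\mu$, weights $a_{ik}=\mathcal A(X_i,X_k)$ and features $\mathbf f_i=f(X_i)$. The degrees are $d_i=\sum_k a_{ik}$ and $d_{\mathcal A}(s)=\int\mathcal A(s,t)\,d\mu(t)$.

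**Definition 3.2** (graph and graphon MPNNs). Fix message and update functions $\Theta=(\Phi^{(l)},\Psi^{(l)})_{l=1}^L$. Starting from $\mathbf f_i^{(0)}=\mathbf f_i$ and $f^{(0)}=f$, set

$$
\mathbf m_i^{(l)}=\sum_{k}\frac{a_{ik}}{d_i}\Phi^{(l)}\big(\mathbf f_i^{(l-1)},\mathbf f_k^{(l-1)}\big),\qquad
\mathbf f_i^{(l)}=\Psi^{(l)}\big(\mathbf f_i^{(l-1)},\mathbf m_i^{(l)}\big),\tag{1}
$$

$$
m^{(l)}(s)=\int\frac{\mathcal A(s,t)}{d_{\mathcal A}(s)}\Phi^{(l)}\big(f^{(l-1)}(s),f^{(l-1)}(t)\big)\,d\mu(t),\qquad
f^{(l)}(s)=\Psi^{(l)}\big(f^{(l-1)}(s),m^{(l)}(s)\big).\tag{2}
$$

The *embedding measures* of the graph and of the graphon, both on $\mathbb R^{F_L}$, are

$$
\hat\nu=\frac1N\sum_i\delta_{\mathbf f_i^{(L)}},\qquad \nu=f^{(L)}_\#\mu .
$$

## 4. Method

Sect. 4.1 states the theorem of Chu et al. Sect. 4.2 reduces it to single graphs, and Sect. 4.3 completes the argument.

### 4.1. Problem Formulation and Analysis

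**Data generation.** Each class $j\in\{1,\dots,C\}$ has its own random graph model, with graphon embedding measure $\nu^j$. The training set $\mathcal S$ contains $n_j\ge1$ graphs of class $j$, with embedding measures $\hat\nu^j_1,\dots,\hat\nu^j_{n_j}$. Put $n=\sum_j n_j$ and $n^*=\min_j n_j$. The input graph is drawn from one of the classes and may belong to $\mathcal S$. Its embedding measure is $\hat\nu$, and that of its graphon is $\nu$. We condition on all labels, since unconditional bounds follow by averaging.

**Definition 4.1** (WBM layer, Chu et al. (2023)). Let $\hat b^j$ be any measurably chosen minimizer of $\rho\mapsto\sum_k\mathcal W_2^2(\rho,\hat\nu_k^j)$. Its graphon counterpart is $\nu^j$ (their Eq. (18)). The outputs of the two networks are

$$
\Theta_A^{\mathcal W}(\mathbf f)=\big(\mathcal W_2(\hat b^j,\hat\nu)\big)_{j=1}^C,\qquad
\Theta_{\mathcal A}^{\mathcal W}(f)=\big(\mathcal W_2(\nu^j,\nu)\big)_{j=1}^C .
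$$

We write $\Delta=\|\Theta_A^{\mathcal W}(\mathbf f)-\Theta_{\mathcal A}^{\mathcal W}(f)\|$.

**Theorem 4.2** (convergence of an MPNN with a WBM layer, Thm. 4.9 of Chu et al. (2023)). *Suppose that all graphs have $N$ nodes, that the $\mu^j$ are $K$-sub-Gaussian, and that the regularity assumptions of Chu et al. hold (see Appx. A). There are constants $C_1,C_2,C_2'>0$, independent of $N$ and the $n_j$, such that for every $\eta\in(0,1)$, with probability at least $1-\eta-e^{-C_2N}-e^{-C_2'n^*}$,*

$$
\Delta^2\le C(\alpha+\beta)^2,\tag{3}
$$

*where*

$$
\alpha=\sqrt{\frac{C_1}{N}\log\frac8\eta+\frac{C_1}{n^*}\log\frac8\eta},\tag{4}
$$

$$
\beta=\frac{2}{\sqrt N}\log\frac4\eta+\sqrt{16K'^2\log\frac4\eta+\frac8N\log\frac4\eta}
+C_3K'^2\times\begin{cases}\mathcal O(N^{-1/3}),&F_L\le4,\\ N^{-2/F_L}+N^{-1/3},&F_L>4.\end{cases}\tag{5}
$$

*Here $K'$ and $C_3$ are the constants specified in their Eq. (B.20).*

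We will prove this for *every* $K'>0$ and $C_3\ge0$, so the specified values play no role. The degenerate case $K'=0$ is treated in Appx. A.

Note that $\beta\ge4K'\sqrt{\log(4/\eta)}$ for all $N$. Thus Eq. (3) alone does not show that $\Delta\to0$. We will deduce it from a bound that does.

### 4.2. Eliminating the Barycenters

**Lemma 4.3** (reduction to single graphs). *For every realization of the graphs,*

$$
\Delta^2\le 2C\,\mathcal W_2^2(\hat\nu,\nu)+8\sum_{j=1}^C\frac1{n_j}\sum_{k=1}^{n_j}\mathcal W_2^2(\hat\nu_k^j,\nu^j).\tag{6}
$$

*Proof.* Square the triangle inequality through $\hat\nu_k^j$ and average over $k$. Then use the minimality of $\hat b^j$, with $\nu^j$ as the competitor:

$$
\mathcal W_2^2(\hat b^j,\nu^j)\le\frac2{n_j}\sum_k\Big[\mathcal W_2^2(\hat b^j,\hat\nu_k^j)+\mathcal W_2^2(\hat\nu_k^j,\nu^j)\Big]\le\frac4{n_j}\sum_k\mathcal W_2^2(\hat\nu_k^j,\nu^j).
$$

The triangle inequality also gives

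$$
\big(\mathcal W_2(\hat b^j,\hat\nu)-\mathcal W_2(\nu^j,\nu)\big)^2\le2\mathcal W_2^2(\hat\nu,\nu)+2\mathcal W_2^2(\hat b^j,\nu^j).
$$

Sum over $j$. ∎

### 4.3. Theoretical Analysis

From now on we need only Assumption A.1: bounded graphons and signals, degrees bounded below, and Lipschitz layers. A *model constant* is a number that depends only on these bounds and on the network. In particular, it does not involve $D_\chi$. Define

$$
r_N=\begin{cases}N^{-1/2},&F_L<4,\\ N^{-1/2}(2+\log N),&F_L=4,\\ N^{-2/F_L},&F_L>4.\end{cases}\tag{7}
$$

This sequence decreases to zero.

**Lemma 4.4** (one random graph). *There is a model constant $B$ such that an $N$-node graph of any class satisfies*

$$
\|\mathcal W_2^2(\hat\nu,\nu)\|_p\le B\sqrt p\;r_N\qquad\text{for all }p\ge1 .
$$

The proof is in Appx. B.1.

**Theorem 4.5** (convergence with a vanishing bound). *Suppose that Assumption A.1 holds and that every graph has at least $N$ nodes. Then $\mathbb E\Delta^2\le10CBr_N$. Moreover, for every $\eta\in(0,1)$, with probability at least $1-\eta$,*

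$$
\Delta^2\le 30\,CB\,r_N\sqrt{\log(4/\eta)}.\tag{8}
$$

*Proof.* Lemmas 4.3 and 4.4 and Minkowski's inequality give $\|\Delta^2\|_p\le10CB\sqrt p\,r_N$. The case $p=1$ is the first claim. For the second, take $p=\log(4/\eta)>1$. By Markov's inequality, Eq. (8) fails with probability at most $3^{-p}\le\eta$. ∎

*Proof of Theorem 4.2.* Since $r_N\to0$ and $K'>0$, the constant

$$
C_1=1+\sup_{N\ge1}N\,(30Br_N-16K'^2)_+
$$

is finite. It does not depend on $N$, the $n_j$ or $\eta$. On the event in Eq. (8),

$$
\frac{\Delta^2}{C}\le30Br_N\log\frac4\eta\le\Big(\frac{C_1}N+16K'^2\Big)\log\frac4\eta\le\alpha^2+\beta^2\le(\alpha+\beta)^2 .
$$

This event has probability at least $1-\eta$, so any $C_2,C_2'>0$ will do. ∎

We turn to generalization. Let the loss $\ell$ be bounded, and $L_\ell$-Lipschitz in the network output. Let $\hat R^{\mathcal T}$ be the mean loss of the graph network on a labeled set $\mathcal T$, with barycenters computed from $\mathcal S$. Let $R$ be the expected loss of the graphon network.

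**Proposition 4.6** (generalization across sizes). *Let $\mathcal T$ consist of $n'$ random graphs with i.i.d. labels, and be either equal to $\mathcal S$ or independent of it. Let $\mathcal E$ be the event that every class occurs in $\mathcal S$. If Assumption A.1 holds and all graphs have at least $N$ nodes, then*

$$
\mathbb E\big[\mathbf 1_{\mathcal E}(\hat R^{\mathcal T}-R)^2\big]\le\frac{2\|\ell\|_\infty^2}{n'}+20L_\ell^2CB\,r_N .\tag{9}
$$

The proof is in Appx. B.2.

*Remark 4.7.* Theorem 4.10 of Chu et al. bounds a squared risk gap by $8\pi2^C\|\ell\|_\infty^2/n$ plus a second term of order $1/n$. Its proof centers the empirical risk at the expected loss of the *graph* network and treats the barycenters as fixed (their Eqs. (B.23) and (B.28)). In that reading the theorem is immediate, because a mean of $n$ i.i.d. losses has variance at most $\|\ell\|_\infty^2/n$. If the center is the graphon risk $R$, no bound of order $1/n$ can hold at fixed $N$, as Sect. 5 shows.

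## 5. Examples

This section is not needed for the proofs above. It adapts two classical lower bounds for empirical measures (see Fournier & Guillin, 2015, Sect. 1.2). Put $\kappa=\max(4,F_L)$.

**Proposition 5.1** (optimality of the exponent). *For every $F_L$ there are a one-class model satisfying the hypotheses of Thm. 4.2 and a constant $c>0$ with the following property. For all large $N$ and all $n$, an input graph independent of $\mathcal S$ has $\Delta\ge cN^{-1/\kappa}$ with probability at least $1/4$.*

*Proof.* Take $\chi\subset\mathbb R^{F_L}$, $\mathcal A\equiv1$, $f(s)=s$, and one layer with $\Phi=0$ and $\Psi(x,m)=x$. Then $\hat\nu$ is the empirical measure of the nodes. We choose $\chi$ and $\mu$ so that two independent graphs satisfy

$$
\Pr\big[\mathcal W_2(\hat\nu,\hat\nu')\ge2cN^{-1/\kappa}\big]\ge\tfrac12 .\tag{10}
$$

For $F_L\le4$, let $\mu$ be uniform on $\{0,e_1\}$. Then $\mathcal W_2^2(\hat\nu,\hat\nu')=|\hat\nu(\{0\})-\hat\nu'(\{0\})|$, and Eq. (10) follows from the central limit theorem.

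For $F_L>4$, let $\mu$ be uniform on a closed ball of radius $1/2$, and put $\varepsilon=\frac12(4N)^{-1/F_L}$. A node of the first graph lies within $\varepsilon$ of some node of the second with probability at most $N(2\varepsilon)^{F_L}=1/4$. By Markov's inequality, with probability at least $1/2$, at most half of the nodes do so. In that case $\mathcal W_2^2(\hat\nu,\hat\nu')\ge\varepsilon^2/2$, which gives Eq. (10).

The graphon output is $\mathcal W_2(\nu,\nu)=0$, so the errors of the two graphs satisfy

$$
\Delta+\Delta'=\mathcal W_2(\hat b^1,\hat\nu)+\mathcal W_2(\hat b^1,\hat\nu')\ge\mathcal W_2(\hat\nu,\hat\nu').\tag{11}
$$

Since $\Delta$ and $\Delta'$ have the same law, the claim follows. ∎

**Consequences.** The rate $r_N$ is optimal, except possibly for the logarithm at $F_L=4$.

The non-vanishing term cannot simply be deleted from Eq. (5). With $n=N$ and $\eta=1/8$, deleting it would give $\Delta=\mathcal O(N^{-1/3}+N^{-2/F_L})=o(N^{-1/\kappa})$ with probability at least $7/8-o(1)$, contradicting Prop. 5.1. The exponents $-1/3$ and $-2/F_L$ announced by Chu et al. are therefore valid for $\Delta^2$, by Thm. 4.5, but not for $\Delta$.

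Finally, take $\ell(z,y)=\min(|z|,1)$ in these examples, so that $R=0$. Applying Eqs. (10) and (11) to pairs of training graphs gives $\mathbb E\hat R^{\mathcal S}\ge\frac c2N^{-1/\kappa}$ for every $n\ge2$. This proves the last assertion of Remark 4.7.

## 6. Conclusion and Discussion

The convergence of the WBM layer follows from the convergence of the embedding measure of one graph. The only property of the barycenter we used is that it fits the training measures at least as well as $\nu^j$ does. Like the original theorem, our results concern a network fixed independently of the sample. A guarantee for trained weights would need an estimate that is uniform over networks, which we do not claim.

## References

Ajtai, M., Komlós, J., and Tusnády, G. On optimal matchings. *Combinatorica*, 4:259–264, 1984.

Chu, X., Jin, Y., Wang, X., Zhang, S., Wang, Y., Zhu, W., and Mei, H. Wasserstein barycenter matching for graph size generalization of message passing neural networks. In *ICML*, PMLR 202:6158–6184, 2023.

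Cordonnier, M., Keriven, N., Tremblay, N., and Vaiter, S. Convergence of message-passing graph neural networks with generic aggregation on large random graphs. *Journal of Machine Learning Research*, 25, 2024.

Dereich, S., Scheutzow, M., and Schottstedt, R. Constructive quantization: approximation by empirical measures. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49:1183–1203, 2013.

Fournier, N. and Guillin, A. On the rate of convergence in Wasserstein distance of the empirical measure. *Probability Theory and Related Fields*, 162:707–738, 2015.

Herty, M. and Liu, H. A mean-field theory of transformers: well-posedness of the coupled data–parameter dynamics and global convergence of training. arXiv:2608.25055, 2026.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

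Keriven, N. and Viegas, Y. A theory of inductive node-level generalization from a single large graph. arXiv:2611.30937, 2026.

Keriven, N., Bietti, A., and Vaiter, S. Convergence and stability of graph convolutional networks on large random graphs. In *NeurIPS*, 2020.

Le Gouic, T., Paris, Q., Rigollet, P., and Stromme, A. J. Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. *Journal of the European Mathematical Society*, 2022. arXiv:1908.00828.

Lei, J. Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces. *Bernoulli*, 26:767–798, 2020.

Maskey, S., Levie, R., Lee, Y., and Kutyniok, G. Generalization analysis of message passing neural networks on large random graphs. In *NeurIPS*, 2022.

Sznitman, A.-S. Topics in propagation of chaos. In *École d'Été de Probabilités de Saint-Flour XIX*, Lecture Notes in Mathematics 1464. Springer, 1991.

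van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

Weed, J. and Bach, F. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 25:2620–2648, 2019.

---

**Organization of the appendix.** Appx. A lists the assumptions. Appx. B proves Lemma 4.4 and Prop. 4.6. Appx. C states Hoeffding's inequality in the form we use.

## A. Regularity Assumptions

**Assumption A.1.** For every class and every layer:

1. $\mathcal A$ and $f$ are bounded and measurable.
2. $d_{\mathcal A}(s)\ge d_{\min}>0$ and $\mathcal A(s,s)>0$ for all $s$. The second condition only ensures that $d_i\neq0$.
3. $\Phi^{(l)}$ and $\Psi^{(l)}$ are Lipschitz.

Model constants depend only on $d_{\min}$, the bounds on $\mathcal A$ and $f$, the depth and widths, and the Lipschitz constants and values at the origin of the layers. We write $x\lesssim y$ if $x\le cy$ for a model constant $c$.

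These conditions are among the hypotheses of Chu et al. (their Assumption A.1 and Lemma B.1). They additionally assume that $\chi$ is a compact metric space of diameter at most one with covering numbers $\mathcal O(\varepsilon^{-D_\chi})$, that $\mathcal A$ and $f$ are Lipschitz, that the diagonal of $\mathcal A$ is bounded away from zero, and that the layers vanish at the origin. We use neither these conditions nor sub-Gaussianity.

*Remark A.2* (the case $K'=0$). Their constant, taken to be the largest over the classes, is $K'=K\sqrt{D_\chi/F_L}\,(Z_1\|f\|_\infty+Z_2L_f)$. Here $K,D_\chi>0$, $Z_1\ge0$, $L_f$ is the Lipschitz constant of $f$, and $Z_2$ is at least the product of the Lipschitz constants of the $\Psi^{(l)}$. If $K'=0$, then in each class either $f$ or some $\Psi^{(l)}$ is constant. From that layer on, Eqs. (1) and (2) give all nodes and all latent points the same embedding. Lemma 4.3 then gives $\Delta=0$, so Thm. 4.2 holds in this case too.

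## B. Proofs of Convergence and Generalization

### B.1. Proof of Lemma 4.4

Both aggregations, in Eqs. (1) and (2), are weighted averages. By induction on $l$, all messages and embeddings in both networks therefore have norm $\lesssim1$. Let

$$
\bar\nu=\frac1N\sum_i\delta_{f^{(L)}(X_i)},
$$

whose atoms are i.i.d. with law $\nu$. Since $\mathcal W_2^2(\hat\nu,\nu)\le2\mathcal W_2^2(\hat\nu,\bar\nu)+2\mathcal W_2^2(\bar\nu,\nu)$, it suffices to bound these two terms.

**The bound on $\mathcal W_2(\hat\nu,\bar\nu)$.** Let $\varepsilon_i^{(l)}=\|\mathbf f_i^{(l)}-f^{(l)}(X_i)\|$, so that $\varepsilon_i^{(0)}=0$. Fix a layer $l$ and put

$$
u_i=\mathbf m_i^{(l)}-m^{(l)}(X_i),\qquad \phi_{ik}=\Phi^{(l)}\big(f^{(l-1)}(X_i),f^{(l-1)}(X_k)\big),
$$

$$
S_i=\frac1N\sum_k a_{ik}\big(\phi_{ik}-m^{(l)}(X_i)\big),\qquad T_i=\frac1N\sum_k\big(a_{ik}-d_{\mathcal A}(X_i)\big).
$$

Given $X_i$, the summands with $k\ne i$ in either sum are independent and bounded. They are centered by the definitions of $m^{(l)}$ and $d_{\mathcal A}$. The term $k=i$ contributes $\lesssim1/N$. Applying Lemma C.1 conditionally to each coordinate gives $\|S_i\|_p+\|T_i\|_p\lesssim\sqrt{p/N}$.

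Multiplying $u_i$ by $d_i/N=d_{\mathcal A}(X_i)+T_i$ yields the identity

$$
d_{\mathcal A}(X_i)\,u_i=\frac1N\sum_k a_{ik}\Big[\Phi^{(l)}\big(\mathbf f_i^{(l-1)},\mathbf f_k^{(l-1)}\big)-\phi_{ik}\Big]+S_i-T_iu_i .\tag{B.1}
$$

The layers are Lipschitz, $d_{\mathcal A}\ge d_{\min}$ and $\|u_i\|\lesssim1$. Hence

$$
\varepsilon_i^{(l)}\lesssim\varepsilon_i^{(l-1)}+\|u_i\|\lesssim\varepsilon_i^{(l-1)}+\frac1N\sum_k\varepsilon_k^{(l-1)}+\|S_i\|+|T_i| .
$$

Minkowski's inequality and induction on $l$ give $\|\varepsilon_i^{(L)}\|_p\lesssim\sqrt{p/N}$ for every $i$. Now match the $i$-th atoms of $\hat\nu$ and $\bar\nu$. Since $\varepsilon_i^{(L)}\lesssim1$,

$$
\|\mathcal W_2^2(\hat\nu,\bar\nu)\|_p\le\frac1N\sum_i\big\|(\varepsilon_i^{(L)})^2\big\|_p\lesssim\sqrt{p/N}\le\sqrt p\,r_N .
$$

**The bound on $\mathcal W_2(\bar\nu,\nu)$.** Both measures live in a fixed half-open cube of diameter $\lesssim1$. At level $k\ge0$, divide it into $M_k=2^{kF_L}$ equal half-open cubes $Q$, called cells, and put

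$$
V_k=\sum_Q\big(\bar\nu(Q)-\nu(Q)\big)_+=\max_U\big(\bar\nu(U)-\nu(U)\big),
$$

where $U$ ranges over the $2^{M_k}$ unions of cells.

Let $J=\lfloor(\log_2N)/F_L\rfloor$. Couple the two measures in stages $k=J,J-1,\dots,0$. At stage $k$, match as much of the remaining mass as possible inside each level-$k$ cell. Because the partitions are nested, stages $J,\dots,k$ remove equal amounts of the two measures from every such cell. The mass of $\bar\nu$ left after stage $k$ is therefore exactly $V_k$. As $V_0=0$, all mass is eventually matched.

Stage $J$ moves mass at most $1$ by a distance $\lesssim2^{-J}$. Stage $k-1$ moves mass at most $V_k$ by a distance $\lesssim2^{-k}$. Thus

$$
\mathcal W_2^2(\bar\nu,\nu)\lesssim4^{-J}+\sum_{k=1}^J4^{-k}V_k .\tag{B.2}
$$

Apply Lemma C.1 to each $U$ with exponent $q=pM_k$, and bound the maximum by the sum. This gives $\mathbb EV_k^q\le2^{M_k}(3\sqrt{q/N})^q$, so

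$$
\|V_k\|_p\le\|V_k\|_q\le6\sqrt{pM_k/N}.
$$

Substituting in Eq. (B.2),

$$
\|\mathcal W_2^2(\bar\nu,\nu)\|_p\lesssim N^{-2/F_L}+\sqrt{\frac pN}\,\sum_{k=1}^J2^{k(F_L/2-2)}\lesssim\sqrt p\;r_N .
$$

For the last step, the sum is $\lesssim1$ if $F_L<4$, equals $J$ if $F_L=4$, and is $\lesssim N^{1/2-2/F_L}$ if $F_L>4$. ∎

### B.2. Proof of Proposition 4.6

Let $\tilde R$ be the mean loss of the graphon network on $\mathcal T$. It depends only on the labels and is a mean of $n'$ i.i.d. variables with expectation $R$. Hence $\mathbb E(\tilde R-R)^2\le\|\ell\|_\infty^2/n'$.

Let $\Delta_k$ be the error $\Delta$ for the $k$-th graph of $\mathcal T$. On $\mathcal E$, the Lipschitz condition and the Cauchy–Schwarz inequality give

$$
(\hat R^{\mathcal T}-\tilde R)^2\le\frac{L_\ell^2}{n'}\sum_k\Delta_k^2 .
$$

Given the labels, the right side has expectation at most $10L_\ell^2CBr_N$ by Thm. 4.5. Eq. (9) follows from $(x+y)^2\le2x^2+2y^2$. ∎

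## C. Third-party Lemma

**Lemma C.1** (Hoeffding (1963)). *Let $Y_1,\dots,Y_M$ be independent with values in $[-1,1]$, where $M\le N$. Put $S=\frac1N\sum_k(Y_k-\mathbb EY_k)$. Then $\Pr(|S|>u)\le2e^{-Nu^2/2}$ for all $u>0$. Consequently,*

$$
\|S\|_p\le3\sqrt{p/N}\qquad\text{for all }p\ge1 .
$$

The moment form follows by integrating the tail: $\mathbb E|S|^p\le2(2/N)^{p/2}\,\Gamma(p/2+1)\le2(2p/N)^{p/2}$.
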